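# THE ALGEBRAIC DEGREE OF POSITIVE DEFINITE LEAST SQUARE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the algebraic degree of the least square estimate of a symmetric $n\times n$ matrix whose eigenvalues must be at least $\varepsilon$. We assume general data, at least $n$ observations, and no active bound on the entries. The degree $D(n,r)$ depends on the number $r$ of eigenvalues of the estimate that exceed $\varepsilon$, and we give a finite formula for all $n$ and $r$. For fixed $r\ge1$ it has exact order $n^{r(r+3)/2}$, although a general quadratic objective has exponential degree already for $r=1$. For $0<r<n$ the Galois group is the full symmetric group on $D(n,r)$ letters.

**Key Words.** Least square estimation, positive definite matrix, Euclidean distance degree, complete quadrics.

## 1. Introduction and Preliminaries

We answer a question about the estimation problem of Hu [1]. Given $a^t,b^t\in\mathbb R^n$ for $t=1,\dots,L$, that problem is to minimize $\sum_t\|Xa^t-b^t\|^2$ over symmetric $X$ with eigenvalues at least $\varepsilon$ and entries bounded by a large constant. Hu's algorithm approaches the minimizer through quadratic programs and eigenvalue problems of order $n$. The minimizer itself is a piecewise algebraic function of the data. What is its degree?

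Throughout, the $a^t$ span $\mathbb R^n$ and the bound on the entries is inactive. Put
$$W=\sum_t a^t(a^t)^T,\qquad C=\sum_t\big(a^t(b^t)^T+b^t(a^t)^T\big)-2\varepsilon W .$$
Writing the estimate as $\varepsilon I+X$, we must minimize
$$f(X)=\operatorname{tr}(XWX)-\operatorname{tr}(CX)$$
over $X\succeq0$. The gradient is $Z=WX+XW-C$, and $X$ is optimal exactly when $X\succeq0$, $Z\succeq0$ and $XZ=0$.

Let $\mathrm{Sym}_n$ be the space of complex symmetric matrices and $O_r$ the manifold of those of rank $r$. A point $X\in O_r$ is critical for $f|_{O_r}$ exactly when $XZ=0$. Define
$$N_r=\{(S,X,Z): S\in \mathrm{Gr}(r,n),\ X,Z\in\mathrm{Sym}_n,\ \operatorname{im}X\subset S\subset\ker Z\}$$
and $\varphi_W(S,X,Z)=WX+XW-Z$. The word "general" means outside a proper algebraic subset.

**Lemma 1.** For general $(W,C)$, the function $f|_{O_r}$ has a constant positive number $D(n,r)$ of critical points. They are nondegenerate and have $\operatorname{rank}Z=n-r$. For arbitrary $(W,C)$ there are at most $D(n,r)$ isolated critical points.

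**Proof.** $N_r$ is a vector bundle over the Grassmannian and has the same dimension as $\mathrm{Sym}_n$. The map $\varphi_I$ is dominant by spectral decomposition. Hence $(W,\nu)\mapsto(W,\varphi_W(\nu))$ is a dominant map between smooth irreducible varieties of equal dimension. Its general fiber is finite, reduced, and avoids the loci where $X$ or $Z$ drops rank. The map is open at an isolated point of any fiber, which gives the last assertion. □

Thus $D(n,r)$ is the Euclidean distance degree [3] of $\overline{O_r}$ for the quadratic form $\operatorname{tr}(XWX)$. Two other cases are known. For $W=I$ the count is $\binom nr$. For a general quadratic form on $\mathrm{Sym}_n$ it is $\sum_m\delta(m,n,r)$, where $\delta$ is the algebraic degree of semidefinite programming ([3, Theorem 5.4], [4], [5]). This sum equals $(3^n-1)/2$ for $r=1$.

Our form is not general. Maxim, Rodriguez and Wang [6, 7] express the resulting drop in degree through singularities of the section by the isotropic quadric. Kozhasov, Muniz, Qi and Sodomaco [8] study its dependence on the form in rank one. We know of no evaluation of that drop for the present problem in arbitrary rank. For the numerical literature, where the problem is called the positive semidefinite Procrustes problem, see Gillis and Sharma [2].

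We need the following standard facts on complete quadrics ([9], [5, Section 3]), applied to the tautological bundle $S$ on $\mathrm{Gr}(r,n)$. Let $M=M(n,r)$ be the closure of the graph of $H\mapsto([\wedge^1H],\dots,[\wedge^rH])$ on $O_r$, with its proper projection $\pi:M\to\mathrm{Sym}_n$.

**Lemma 2.**

(1) $M$ is smooth and is fibered over $\mathrm{Gr}(r,n)$ with fiber $M(r,r)$. It is covered by the $GL_n$-translates of a chart with coordinates $(g,t)$, in which
$$\pi(g,t)=g\,\operatorname{diag}(h_1,\dots,h_r)\,g^T,\qquad h_i=t_1\cdots t_i .$$
Here $t\in\mathbb C^r$, and $g$ is an $n\times r$ lower triangular matrix with unit diagonal.

(2) $M\setminus O_r$ is a normal crossing divisor with components $t_i=0$, and its strata are $GL_n$-orbits. For $r\ge1$, $M$ is the tautological line bundle over $\pi^{-1}(0)$.

(3) A point of $\pi^{-1}(0)$ is a flag $0=S_0\subset\dots\subset S_c=S$ together with a nondegenerate tensor, up to scale, in each $\mathrm{Sym}^2(S_a/S_{a-1})$. □

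In Section 2 we prove the formula for $D(n,r)$, and in Section 3 we evaluate it in small cases. Section 4 gives the order of growth for fixed $r$. Section 5 determines the Galois group and shows that the degree is attained by rational data.

## 2. A Formula and its Proof

**Definition (pattern).** A *pattern* is an integer vector $p=(p_0,\dots,p_r)$ such that:

(a) $p_0+p_i>0$ for $i=0,\dots,r$;

(b) the values $|p_i|$ form a set $\{1,\dots,\ell\}$;

(c) each level $\{i:|p_i|=k\}$ is either a single index or a pair $\{i,j\}$ with $i,j\ge1$ and $p_i=p_j$.

Let $x_1,\dots,x_r$ be variables and put $x_0=z_0=0$. For $1\le k\le\ell$, let $z_k$ be the mean of $\operatorname{sgn}(p_i)(\frac12-2x_i)$ over level $k$. With $i,j$ ranging over $1,\dots,r$, define
$$\Psi_r=\frac12\sum_p\ \prod_{k=1}^{\ell}\frac1{z_k-z_{k-1}}\prod_{\substack{i\ne j\\ p_i\le p_j}}\frac{1-x_i+x_j}{x_i-x_j}\prod_{\substack{i\le j\\ p_i+p_j<0}}\Big(\frac{x_i+x_j}{1-x_i-x_j}\Big)^2 .$$
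Let $\beta(c,k)$ be the Gaussian binomial coefficient at $q=-1$. It is $0$ if $c$ is even and $k$ is odd, and $\binom{\lfloor c/2\rfloor}{\lfloor k/2\rfloor}$ otherwise.

**Theorem 1.** The function $\Psi_r$ is regular at the origin. Let $E(n,r)$ be the coefficient of $(x_1\cdots x_r)^{n-1}$ in
$$\frac1{r!}\,\Psi_r\prod_i(1-x_i)^n\prod_{i\ne j}\frac{x_i-x_j}{1-x_i+x_j},$$
with $E(n,0)=1$. Then for $0\le r\le n$,
$$D(n,r)=\sum_{k=0}^r(-1)^{k(k+1)/2}\,\beta(n-r+k,k)\,E(n,r-k).$$

**Comments.**

(1) We count zeros of a logarithmic differential, an idea used for likelihood equations in [10]. Torus actions on complete quadrics are used for a related count in [11]. The additional step here is a degeneration along which no zero escapes to infinity (Lemma 4).

(2) In this section we replace $f$ by
$$F(X)=\operatorname{tr}(XAXB)-\operatorname{tr}(CX)$$
with general symmetric $A,B,C$. A congruence turns $A$ into $I$, so the count is unchanged. The advantage is that $F$ is affine in each of the three parameters.

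Regard $d(F\circ\pi)$ as a section of $\Omega^1_M(\log)$, with poles along the boundary. It vanishes at a point exactly when $F\circ\pi$ is critical on the orbit through that point. Each orbit maps submersively onto some $O_\rho$. The zero set therefore consists of the compact fibers $\pi^{-1}(X)$, where $X$ is a critical point on $O_\rho$ and $\rho\le r$. Let $e(X)$ be the degree of the localized top Chern class [12, Section 14.1] on such a fiber.

**Lemma 3.** $e(X)=\beta(n-\rho,r-\rho)$.

**Proof.** For $\rho=r$ this follows from nondegeneracy. Otherwise put $c=n-\rho$ and $k=r-\rho$. Choose a basis in which $X=\operatorname{diag}(I_\rho,0)$. Use as local coordinates the displacement $\xi$ of the first $\rho$ rows and the Schur complement $X'$. The $(\rho+j)$-minors of the full matrix generate the same ideal as the $j$-minors of $X'$. So $M$ is locally the product of the $\xi$-space and $M(c,k)$.

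As $\tau\to0$,
$$\tau^{-2}\big(F(\tau\xi,\tau^2X')-F(0,0)\big)\longrightarrow Q(\xi)+\operatorname{tr}(Z'X'),$$
where the quadratic form $Q$ and the matrix $Z'$ are nondegenerate by Lemma 1. In a fixed small neighborhood, the origin is the only critical point on any rank stratum for all $\tau\in[0,1]$. Hence $e(X)$ can be computed at $\tau=0$. The form $Q$ contributes a factor $1$, and after a congruence we are left with $\operatorname{tr}X'$ on $M(c,k)$.

This space is a line bundle $\mathcal L$ over $\Delta=\pi^{-1}(0)$. Write $\operatorname{tr}X'=tl$, where $t$ is a fiber coordinate and $l$ is a local equation of a divisor $\Delta'\subset\Delta$. Then
$$d(tl)=t\,(l\,d\log t+dl).$$
The second factor is independent of $t$. It is nonzero for $t\neq0$, since the trace has no critical point of positive rank. Thus $\Delta'$ is smooth and transverse to the strata, and the zero scheme is $\Delta$. Since $\mathcal L=\mathcal O(-\Delta')$, the excess intersection formula and the logarithmic Gauss–Bonnet formula give
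$$e(X)=\int_\Delta\frac{c(\Omega^1_\Delta(\log))}{c(\mathcal L)}=(-1)^{\dim\Delta}\,\chi\{X':\operatorname{rank}X'=k,\ \operatorname{tr}X'=1\}.$$

We compute this Euler characteristic on the fixed set of a maximal torus of $SO_c$. The fixed matrices consist of scalar $2\times2$ blocks, with one further entry when $c$ is odd. Those of rank $k$ form $\beta(c,k)$ tori of dimension $j=\lceil k/2\rceil$. The trace one part of each has Euler characteristic $(-1)^{j-1}$. Finally, $\dim\Delta=kc-\binom k2-1$ has the parity of $j-1$ whenever $\beta(c,k)\neq0$. □

It remains to compute $\sum_Xe(X)$. Consider $M\times\mathbb C$, with last coordinate $\sigma$. Write $H$ for the value of $\pi$, and put $\kappa_i=h_i/\sigma$. In terms of the orders of vanishing $u_0=\operatorname{ord}\sigma$ and $u_i=\operatorname{ord}\kappa_i$, the boundary divisors span the cone
$$u_0\ge0,\qquad -u_0\le u_1\le\dots\le u_r. \tag{1}$$
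The hyperplanes $u_i=0$ and $u_i=\pm u_j$, for $0\le i<j\le r$ in the latter case, divide this cone into unimodular cones. Let $\widehat M\to M\times\mathbb C$ be the corresponding toroidal modification [13]. It is proper, equivariant, and an isomorphism over $\sigma\ne0$. Over a chart of Lemma 2, $\widehat M$ is the product of the $g$-space and a smooth toric variety.

Over $O_r\times\mathbb C^*$, let
$$\Gamma\subset\mathrm{Sym}^2S^*\oplus\mathrm{Sym}^2S$$
be the graph of $a\mapsto\sigma^{-2}HaH$. In the frame $g$, this map multiplies the $(i,j)$ entry by $\kappa_i\kappa_j$. On each toric chart either that monomial or its inverse is regular. Hence $\Gamma$ extends to a subbundle on $\widehat M$. Denote the quotient bundle by $\Gamma'$.

Let $\mathcal Y$ be the vector bundle over $\widehat M$ of tuples $(A,B,C,P,R)$ with $(A|_S,P)\in\Gamma$ and $(B|_S,R)\in\Gamma$. On $\mathcal Y$ define
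$$\Phi=\operatorname{tr}(PB)-\operatorname{tr}(CH),\qquad \omega=d\Phi-\operatorname{tr}(R\,dA+P\,dB-H\,dC). \tag{2}$$
Off the boundary, $\Phi=\sigma^2F(H/\sigma^2)$, and $\omega$ is its differential with $A,B,C$ held fixed. Taking entries in the frame $g$, we obtain
$$\omega=\sum_{i,j}P_{ij}B_{ij}\,d\log(\kappa_i\kappa_j)-\sum_ih_iC_{ii}\,d\log h_i+(\text{regular multiples of }dg). \tag{3}$$
So $\omega$ defines a section of the pullback of the vector bundle
$$\Omega=\Omega^1_{\widehat M}(\log)/\langle d\log\sigma\rangle .$$
Let $\mathcal Z\subset\mathcal Y$ be the zero set of this section.

**Lemma 4.** For general $(A,B,C)$, every point of $\mathcal Z$ with $\sigma=0$ has $H=P=R=0$.

**Proof.** At any point of $\mathcal Z$ with $\sigma=0$ we have $\omega=\lambda\,d\log\sigma$ for some $\lambda$. The point lies on a boundary divisor whose ray $u$ has $u_0>0$. By (3), the residue of $\omega$ along this divisor is
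$$\sum_{i,j}(u_i+u_j)P_{ij}B_{ij}-\sum_i(u_i+u_0)h_iC_{ii}.$$
On the divisor, $P_{ij}=0$ if $u_i+u_j>0$, and $B_{ij}=0$ if $u_i+u_j<0$. Also $h_i=0$ if $u_i+u_0>0$. The residue is therefore zero, and $\lambda=0$.

Contracting (3) with the logarithmic vector field that gives $\sigma$ weight $\frac12$ and $H$ weight $1$ yields $\Phi$. Hence $\Phi=0$ at the point as well.

Divide $\mathcal Z\cap\{\sigma=0\}$ into finitely many smooth irreducible locally closed pieces, each lying in one boundary stratum. Logarithmic vector fields span the tangent spaces of the strata. Thus both $\omega$ and $d\Phi$ restrict to zero on each piece. By (2), so does $\operatorname{tr}(R\,dA+P\,dB-H\,dC)$.

If a piece dominates the space of triples $(A,B,C)$, its projection is a submersion on a dense subset. This forces $R=P=H=0$ on the piece. A general triple avoids the images of the other pieces. □

**Proof of Theorem 1.** Fix a general triple. Let $\mathcal E$ be the total space of $(\mathrm{Sym}^2S)^{\oplus2}$ over $\widehat M$, with fiber coordinates $P,R$. The corresponding fiber $\mathcal Y_0$ of $\mathcal Y$ is the zero scheme of a section of $\Gamma'\oplus\Gamma'$ on $\mathcal E$. By generic smoothness it is smooth of the expected dimension $\dim M+1$.

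Let $\mathbb C^*$ multiply $\sigma$ by $\lambda$ and $H,P,R$ by $\lambda^2$. Normalize the character $\hbar=\lambda^2$ to have weight $1$. Then $\omega$ is an invariant section of $\Omega\otimes\hbar$ on $\mathcal Y_0$, and its localized top Chern class is a one-dimensional class. Push this class forward by the proper map
$$(H,P,R,\sigma):\mathcal E\to\mathrm{Sym}_n^3\times\mathbb C .$$
By Lemma 4, the part over $\sigma=0$ is contracted to the origin. What remains is the sum, with multiplicities $e(X)$, of the curves
$$\sigma\mapsto(\sigma^2X,\ \sigma^2XAX,\ \sigma^2XBX,\ \sigma).$$
Each curve is smooth with tangent weight $\frac12$ at the origin. Writing $\operatorname{eu}$ for the equivariant Euler class, and defining the integral by localization [14], we get
$$\sum_Xe(X)=\frac12\int_{\mathcal E}\operatorname{eu}(\Gamma')^2\operatorname{eu}(\Omega\otimes\hbar). \tag{4}$$

Let $x_1,\dots,x_r$ be the Chern roots of $S^*$. The subbundle $T^*\mathrm{Gr}\subset\Omega$ contributes the factor
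$$c(T^*\mathrm{Gr})=\prod_i(1-x_i)^n\Big/\prod_{i\ne j}(1-x_i+x_j).$$
We integrate the remaining factors along the fibers of $\mathcal E\to\mathrm{Gr}(r,n)$. A fiber maps properly to $(\mathrm{Sym}^2S)^3\times\mathbb C$. So the fiber integral is a symmetric polynomial divided by $\prod_{i\le j}(1-x_i-x_j)^3$, and is regular at the origin. We evaluate it by localization for the diagonal torus of $GL(S)\times\mathbb C^*$.

A fixed point has $H=P=R=0$ and $\sigma=0$. By Lemma 2(3), its image in $M$ is a coordinate flag whose tensors are nondegenerate weight vectors. These have the form $e_i^2$ or $e_ie_j$. The image is therefore an ordering of $1,\dots,r$ in blocks of size one or two.

Label the $u_i$ by this ordering. The stratum of the image corresponds to the face of (1) on which $u_i=u_j$ for each pair. Its normal weights are found by giving $\sigma$ weight $\frac12$ and giving the $h$ of each block the weight of its tensor, $1-2x_i$ or $1-x_i-x_j$. These characters are independent. Hence the fixed points above the image correspond to the maximal cones in the subdivided face. Such a cone is specified by the signs of the $u_i$ and the order of their absolute values. Altogether, the fixed points are indexed by the patterns.

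At the fixed point of a pattern $p$, the weights are as follows.

- The toric tangent directions have weights $z_k-z_{k-1}$.
- The stratum has tangent weights $x_i-x_j$ for $i\ne j$ and $p_i\le p_j$. The corresponding weights of $\Omega\otimes\hbar$ are $1-x_i+x_j$. Its logarithmic directions have weight $1$.
- $\Gamma$ is the sum of the span of the $e_ie_j$ with $p_i+p_j<0$ and the annihilator of that span. So $\Gamma'$ has weight $x_i+x_j$ when $p_i+p_j<0$, and weight $1-x_i-x_j$ otherwise.
- The directions $P,R$ have the weights $1-x_i-x_j$, each twice.

Half the fiber integral is therefore $\Psi_r$. For a symmetric series $G$, the integral $\int_{\mathrm{Gr}}G$ is the coefficient of $(x_1\cdots x_r)^{n-1}$ in $G\prod_{i\ne j}(x_i-x_j)/r!$. Thus (4) equals $E(n,r)$, and Lemma 3 gives
$$E(n,r)=\sum_{k=0}^r\beta(n-r+k,k)\,D(n,r-k).$$
Gaussian binomial inversion at $q=-1$ completes the proof. □

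## 3. Computational Results

The calculations in this section were made by hand.

For $r=1$ the patterns are $(1,2)$, $(2,1)$ and $(2,-1)$. They give
$$\Psi_1=(1-2x)^{-3}+(1-2x)^{-1}.$$
The substitution $x=t/(1+t)$ shows that $E(n,1)$ is the coefficient of $t^{n-1}$ in $(1+t)/(1-t)^3+1/(1-t^2)$. Hence
$$D(n,1)=n^2 .$$

For $r=2$, put $s=x_1+x_2$, $t=x_1x_2$, $\alpha_i=1-4x_i$, and
$$y_{ij}=\frac{x_i+x_j}{1-x_i-x_j},\qquad y=(y_{11}y_{12}y_{22})^2,\qquad \phi_{ij}=\frac{1-x_i+x_j}{x_i-x_j}.$$
Grouping the patterns by the order of $p_1$ and $p_2$ gives
$$\Psi_2=\phi_{12}G(x_1,x_2)+\phi_{21}G(x_2,x_1)+\frac{\phi_{12}\phi_{21}}{1-2s}\Big(2-\frac y{1-s}\Big),$$
where
$$G=\frac1{\alpha_1(x_1-x_2)}-\frac{y_{11}^2\,(\alpha_1^{-1}+y_{12}^2\alpha_2^{-1})}{(1-2x_1)(1-2s)}-\frac{y}{2\alpha_2(x_1-x_2)(1-2x_1)} .$$
Expanding,
$$\Psi_2=6+32s+(124s^2-32t)+(412s^3-312st)+(1244s^4-1712s^2t+192t^2)+\cdots .$$
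For $n=2,3,4$ this yields $E(n,2)=6,14,84$ and $D(n,2)=1,13,66$.

The case $r=n-1$ gives an independent check. Take $W=\operatorname{diag}(w_i)$ and $Z=zz^T$, and solve $WX+XW=C+zz^T$ for $X$. Then $Xz=0$ is a system of $n$ cubics in $z$, with leading parts $z_i\sum_jz_j^2/(w_i+w_j)$. The principal minors of a general Cauchy matrix are nonzero, so there is no solution at infinity. For general $C$ all $3^n$ solutions are simple. Removing $z=0$ and identifying $\pm z$ gives
$$D(n,n-1)=(3^n-1)/2,$$
in agreement with $D(2,1)=4$ and $D(3,2)=13$.

**Table 1.** Numbers of critical points of rank $r$.

| $(n,r)$ | $W=I$ | $D(n,r)$ | general quadratic objective |
|---|---|---|---|
| (2,1) | 2 | 4 | 4 |
| (3,1) | 3 | 9 | 13 |
| (3,2) | 3 | 13 | 13 |
| (4,1) | 4 | 16 | 40 |
| (4,2) | 6 | 66 | 122 |
| (4,3) | 4 | 40 | 40 |

## 4. Growth for Fixed Rank

**Theorem 2.** Let $1\le r\le n$ and $m=r(r+3)/2$. Then
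$$\binom nm\le D(n,r)\le(nr)^m .$$

The exponent $m$ is the number of general points that determine a plane curve of degree $r$. We use Dixon's theorem [15] that a general plane curve has a symmetric linear determinantal representation. The upper bound takes the values of a few quadratic forms as the unknowns, as Grigoriev and Pasechnik do in [16].

**Proof.** Write $X=YY^T$ with $Y$ of size $n\times r$. In this section, put $P=Y^TY$ and $R=Y^TWY$. The equation $XZ=0$ becomes $T_{P,R}(Y)=0$, where
$$T_{P,R}(U)=WUP+UR-CU$$
is a symmetric operator on $n\times r$ matrices.

*Upper bound.* We first claim that, for general data, $\ker T_{P,R}=\mathbb CY$ at every critical point. This is an open condition on an irreducible variety, so one example suffices.

Take $W$ and $X$ supported on the first $r$ coordinates, and let $Z$ be a large scalar on the others. The operator is then invertible on the last $n-r$ rows, which reduces us to $n=r$. Now take $X=\operatorname{diag}(\xi_i)$ with distinct positive entries, $Y=X^{1/2}$, and $W=I+\eta J$, where $J$ is the adjacency matrix of a path. At $\eta=0$ the operator multiplies $U_{ij}$ by $2(\xi_j-\xi_i)$. Its Schur complement on the diagonal matrices $U=\operatorname{diag}(c_i)Y$ is the quadratic form
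$$\frac{\eta^2}2\sum_i\xi_i\xi_{i+1}(c_i-c_{i+1})^2+O(\eta^3).$$
This has rank at least $r-1$ for small $\eta\ne0$, proving the claim.

For general data, $P$ also has distinct nonzero eigenvalues, and we choose $Y$ so that $P$ is diagonal. Then $(P,R)$ lies in an $m$-dimensional linear space $\mathcal P$. It determines $X$, by the claim and the equation $P=Y^TY$.

Put $h(P,R)=\det T_{P,R}$. Where the kernel is spanned by $U$, the differential $dh$ is a nonzero multiple of
$$\operatorname{tr}(U^TWU\,dP+U^TU\,dR).$$
Hence $(P,R)$ is a critical point of $\operatorname{tr}(PR)$ on the smooth part of $\{h=0\}\subset\mathcal P$.

This critical point is isolated. Indeed, let $(P',R')$ be a nearby one. Both $h$ and $\operatorname{tr}(PR)$ are invariant under simultaneous orthogonal conjugation, and $\mathcal P$ is transverse to the orbits there. So their differentials are proportional on the space of all symmetric pairs. We can therefore scale the kernel vector $U$, near $Y$, so that $P'=U^TU$ and $R'=U^TWU$. Then $UU^T$ is a critical point of $f$ near $X$, and so equals $X$. Thus $U=YO$ with $O$ orthogonal and near $I$. Since $P'$ is diagonal, $O=I$.

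Consequently $(P,R)$ is an isolated solution of the $m$ equations
$$h=0,\qquad P_{11}\frac{\partial h}{\partial v}=\frac{\partial h}{\partial R_{11}}\,\frac{\partial\operatorname{tr}(PR)}{\partial v},$$
where $v$ runs over the coordinates other than $R_{11}$. Each equation has degree at most $nr$, and Bézout's inequality applies.

*Lower bound.* Assume $n\ge m$. The polynomials $\gamma(w,c)$ of degree $r$ in which $c^r$ has coefficient $1$ form an affine space $\mathcal C$ of dimension $m$. By Dixon's theorem, the map
$$(P,R)\mapsto\det(cI-wP-R)$$
from symmetric pairs to $\mathcal C$ is dominant. At a general pair it is a submersion with fiber dimension $r(r+1)-m=\binom r2$. Locally the fiber is therefore the orthogonal orbit, and $\operatorname{tr}(PR)$ is a function of $\gamma$ with nonzero differential.

Take $W=\operatorname{diag}(w_i)$ and $C=\operatorname{diag}(c_i)$, with general points $q_i=(w_i,c_i)$. Each set $\Lambda$ of $m$ indices determines a general $\gamma\in\mathcal C$ vanishing at the $q_i$ with $i\in\Lambda$ and at no other $q_i$. These $m$ points are general points of the curve $\gamma=0$. Represent $\gamma$ by a general pair $(P,R)$.

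For $i\in\Lambda$, the kernel of $w_iP+R-c_iI$ is a line $\mathbb Cv_i$. The evaluations at these $q_i$ are coordinates on $\mathcal C$. So there are unique numbers $t_i$ with
$$d\operatorname{tr}(PR)=\sum_{i\in\Lambda}t_i\,v_i^T(w_i\,dP+dR)\,v_i. \tag{5}$$
All $t_i$ are nonzero. Indeed, the evaluations at points of the curve span the cotangent space of $\mathcal C$, so a fixed nonzero covector is not in the span of $m-1$ general ones.

Let $Y$ have rows $\sqrt{t_i}\,v_i^T$ for $i\in\Lambda$, and zero rows elsewhere. By (5), $P=Y^TY$ and $R=Y^TWY$. Also $T_{P,R}(Y)=0$, and $P$ is invertible. Thus $YY^T$ is a critical point of rank $r$ whose nonzero rows are indexed by $\Lambda$.

It is isolated. A nearby solution $Y'$ has nonzero rows in $\Lambda$, so its curve is again $\gamma$. After an orthogonal change near $I$, its pair is $(P,R)$. Its rows outside $\Lambda$ then vanish, and the others are multiples of the $v_i^T$. Uniqueness in (5) gives $Y'=Y$. We have found $\binom nm$ isolated critical points, and Lemma 1 applies. □

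## 5. The Galois Group

**Theorem 3.** For $0<r<n$ and general $W$, the monodromy group of $\varphi_W$ is the symmetric group on $D(n,r)$ letters.

**Proof.** We restrict to a general line $\{C+tI:t\in\mathbb C\}$ and show that its monodromy is transitive and generated by transpositions.

*Step 1: no solution escapes along the line.* Let $\Sigma$ be a hypersurface over which $\varphi_W$ is not proper. Near a general point of $\Sigma$, some branch $X(C)$ is a Puiseux series in a local equation of $\Sigma$, with negative leading exponent. Call its leading coefficient $X_\infty$. The form $\operatorname{tr}(X\,dC)$ is closed, being minus the differential of the critical value. Its lowest order terms then show that $X_\infty$ is conormal to $\Sigma$. Moreover, $XZ=0$ gives
$$X_\infty(WX_\infty+X_\infty W)=0 .$$

Split $X_\infty$ orthogonally into an invertible block $X_1$ and a nilpotent block $X_0$. The equation gives $X_1W_{10}=-W_{10}X_0$, so $W_{10}=0$. It also gives $X_1W_{11}X_1^{-1}=-W_{11}$. A general $W$ has no zero or opposite eigenvalues, so the invertible block is absent.

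Hence $\operatorname{tr}X_\infty=0$, and $\Sigma$ is a cylinder in the direction $I$. A general line in this direction misses $\Sigma$, and also misses any fixed algebraic set of codimension two.

*Step 2: transitivity.* Take $W=\operatorname{diag}(w_i)$. For $C=I$, the point $X=\operatorname{diag}(\frac1{2w_1},\dots,\frac1{2w_r},0,\dots,0)$ is critical. Up to nonzero factors, its Hessian has eigenvalues $w_i+w_j$ for $i\le j\le r$ and $w_j-w_i$ for $i\le r<j$. So it is nondegenerate. By homogeneity it singles out a branch over $C+tI$ for large $|t|$, depending continuously on $C$.

The irreducible components of the preimages of the lines form a finite covering of a dense open set of lines. This covering is connected because $N_r$ is irreducible. The distinguished branch gives it a section, so it has one sheet.

*Step 3: the ramification divisor is reduced and irreducible.* Let $W$ vary, and let $\mathcal R$ be the Jacobian divisor of $(W,\nu)\mapsto(W,\varphi_W(\nu))$.

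Diagonal examples with $W=I$ show that $\mathcal R$ does not contain the divisor $\operatorname{rank}X<r$. Nor does it contain a component of the divisor on which the standard bilinear form degenerates on $S$. The orthogonal group permutes those components transitively, so one example suffices. For $n=2$, take $X=vv^T$ with $v=(1,i)^T$, $Z=0$, and $W=\operatorname{diag}(w_1,w_2)$. The Hessian determinant is a nonzero multiple of $(w_1-w_2)^2$. To increase $n$, append to $(W,X,Z)$ the diagonal entries $(1,0,z)$ with $z$ large, or $(w,1,0)$ with $w$ large. The Hessian stays nondegenerate.

By the action of $SO_n$, we may thus take $X=\operatorname{diag}(\Xi^{-1},0)$ and $Z=\operatorname{diag}(0,Z_2)$. Up to a unit, the Jacobian is the determinant $\mathcal J$ of the Hessian
$$\operatorname{tr}(\dot XW\dot X)+\operatorname{tr}(Z_2V\Xi V^T),\qquad \dot X=\begin{pmatrix}U&V^T\\V&0\end{pmatrix}.$$
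At $W_{12}=0$ it factors as $\mathcal J_0\mathcal J_1$, the determinants of
$$U\mapsto W_{11}U+UW_{11},\qquad V\mapsto W_{22}V+VW_{11}+Z_2V\Xi. \tag{6}$$
All these polynomials are homogeneous if $W$ has degree two and $\Xi,Z_2$ have degree one.

On diagonal matrices, $\mathcal J_1=\prod_{i,j}(\mu_i+\nu_j+\xi_iz_j)$, where $\mu,\nu,\xi,z$ are the diagonals of $W_{11},W_{22},\Xi,Z_2$. The connected group $SO_r\times SO_{n-r}$ preserves each irreducible factor of $\mathcal J_1$ up to scale, and its signed permutations act transitively on these diagonal factors. So $\mathcal J_1$ is irreducible.

Both $\mathcal J$ and $\mathcal J_1$ have degree $r(n-r)$ in $Z_2$, and likewise in $\Xi$. Take the irreducible factor of $\mathcal J$ whose restriction is divisible by $\mathcal J_1$. Its cofactor depends on $W$ alone. Comparing the top terms in $Z_2$ shows that the cofactor divides $\mathcal J_0(W_{11})$.

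If the cofactor were nonconstant, $\mathcal J$ would vanish for all diagonal $W_{11}$ on some hyperplane $\mu_i+\mu_j=0$. At a general such point, the first operator in (6) has a one-dimensional kernel. A small general $W_{12}$ couples this kernel to $V$ through the term $2\operatorname{tr}(W_{12}VU)$, and gives a nonzero Schur complement. This is a contradiction, so $\mathcal J$ is irreducible.

*Step 4: the kernel of the Hessian.* We claim that at a general point of $\mathcal R$ the kernel is spanned by one matrix $\dot X$, which has $\min(n,2r)$ nonzero eigenvalues, no two of them opposite. Tangent vectors have rank at most $\min(n,2r)$, so the condition is open and one example suffices.

Take $W_{12}=0$, and let $W_{11}$ and $W_{22}$ be diagonal with strictly increasing positive entries. With $J$ denoting path adjacency matrices, let $\Xi=3I+J$ and $Z_2=-\theta(3I+J)$ for small $\theta>0$. By the Perron–Frobenius theorem, the second operator in (6) has a simple least eigenvalue with an entrywise positive eigenvector $V$. Shift $W_{22}$ by a scalar to make this eigenvalue zero.

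With $V_{11}=1$, the entry $V_{ij}$ has exact order $\theta^{\max(i,j)-1}$, the exponent being its distance from $(1,1)$ in the graph of the operator. The diagonal term therefore dominates the leading maximal minor, and $V$ has full rank.

Now set $W_{12}=-\eta V^T$, and shift $W_{22}$ by $O(\eta^2)I$ to keep the Hessian singular. The kernel vector has lower block $V+O(\eta^2)$ and upper block $\eta U_0+O(\eta^2)$, where
$$U_0=2\int_0^\infty e^{-sW_{11}}V^TVe^{-sW_{11}}\,ds\succ0 .$$
Positivity holds because the $\mu_i$ are distinct and $V$ has no zero entry. To first order, every nonzero eigenvalue of $\dot X$ increases strictly with $\eta$. When $2r>n$, so does every zero eigenvalue. For small $\eta>0$ the claim follows.

*Step 5: transpositions.* By Step 3, every ramified point above our general line is a simple fold. Differentiating the critical equations shows that the tangent hyperplane of the branch divisor is
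$$\{(\dot W,\dot C):\operatorname{tr}\dot X(\dot WX+X\dot W-\dot C)=0\}.$$
Suppose two folds $X,X'$ lie over the same general branch point. They must have the same $\dot X$ up to scale, and
$$\dot X(X-X')+(X-X')\dot X=0 .$$
Since $\dot X$ is tangent at both points and has rank $\min(n,2r)$, its image contains the images of $X$ and $X'$. On that image it has no zero or opposite eigenvalues, so $X=X'$.

Each local monodromy is therefore a single transposition. A transitive group generated by transpositions is symmetric. □

**Corollary.** Let $\varepsilon$ be rational, $L\ge n$ and $0<r<n$. Consider the nonempty open set of real data for which $W\succ0$ and the minimizer of $f$ has $\operatorname{rank}X=r$ and $\operatorname{rank}Z=n-r$. For a dense set of rational data in it, the entries of the estimate generate a number field of degree $D(n,r)$ whose Galois closure has group $S_{D(n,r)}$.

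**Proof.** The set is open because the minimizer is continuous in the data. It is nonempty because we may prescribe $X$ and $Z$ and solve for $C$. Choose rational $a^t$ with $W$ general. The map from the $b^t$ to $C$ is an affine surjection over $\mathbb Q$. The monodromy group is the Galois group over $\mathbb C(C)$ [17], so the group over $\mathbb Q(C)$ is also symmetric. By Hilbert's irreducibility theorem [18], the rational specializations that preserve it are dense in the real topology. □

**Remark.** For such data, if $D=D(n,r)\ge5$, the estimate cannot be reached by arithmetic and roots of polynomials of degree less than $D$. This is because $A_D$ is not a composition factor of any subgroup of $S_{D-1}$. One polynomial of degree $D$ suffices. For $n=4$, the size of the first experiment in [1], the required degrees are 16, 66 and 40 for $r=1,2,3$.
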